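\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\vc}{vc}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\xcPSD}{\operatorname{xc}_{\mathrm{PSD}}}

\begin{document}
\title{Excess-sensitive vertex bounds for semidefinite lifts}
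\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the number of low-rank vertex factors in a positive semidefinite
slack factorization in terms of its excess $t=r-\vc(P)$. Here $r$ is the
size of the factorization and $\vc(P)$ is the VC dimension of the
vertex--facet incidences of the polytope. At most $(14r/t)^{6t}$ vertex
factors have rank one, and at most $2^{O(k^3t\log^2r)}$ have rank at most
$k$. The earlier count of Bhardwaj has exponent of order $rk$, however
small the excess. For flag simplicial polytopes the VC dimension equals
the dimension, and we obtain additive lower bounds above the dimension
in a range where that count gives none.

Combining the rank-one argument with an analysis of facet factors along
chains of faces, we prove that every semidefinite lift of the
permutahedron $\Pi_n$ has size at least $n-1+n^{2/3}/102$. The previous
bound was $n+\log_3n-O(1)$. The asymptotic order of the minimum size
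remains open.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
Every semidefinite lift of the permutahedron $\Pi_n$ has size
$n+\Omega(n^{2/3})$. To our knowledge, the best earlier lower bound is
$n+\log_3n-O(1)$, which Bhardwaj \cite{Bhardwaj2026} derived from a count
of low-rank vertex factors. The improvement comes from a new form of
that count. Its exponent is governed by the amount by which the size of
the lift exceeds a combinatorial dimension of the polytope.

Let $P$ be a $d$-dimensional polytope, and let $\ell_H$ be the slack
function of its facet $H$. A \emph{factorization of size $r$} assigns real
$r\times r$ positive semidefinite (PSD) matrices $A_H$ to the facets and
$B_v$ to the vertices so that $\ell_H(v)=\tr(A_HB_v)$. The least possible
$r$ equals the least matrix order $\xcPSD(P)$ of a semidefinite lift of
$P$ \cite{GPT2013}, and it is at least $d+1$ \cite{GRT2013}. For a fixed
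factorization, let $N_{\le k}$ be the number of vertices $v$ with
$\rank B_v\le k$. The main theorem of \cite{Bhardwaj2026} states that
\begin{equation}\label{eq:old}
 N_{\le k}\le\prod_{i=r-k+1}^r\frac{3^i+1}{2}-1
 \qquad(1\le k\le r).
\end{equation}
The right side is $2^{\Theta(rk)}$, even when $r=d+1$. One cannot simply
replace $r$ by $r-d$ in this exponent, since the cube has $2^d$ rank-one
vertex factors in size $d+1$. We show that a replacement of this kind
holds once the dimension is measured differently.

A set $\Sigma$ of vertices is \emph{shattered} if each of its subsets has
the form $\Sigma\cap H$ for some facet $H$. Write $\vc(P)$ for the largest
size of a shattered set. This number depends only on the face lattice,
and $\vc(P)\le d$. We call $r-\vc(P)$ the \emph{excess} of the
factorization.

\begin{theorem}\label{thm:count}
Fix a factorization of size $r$ of a polytope $P$, and put $t=r-\vc(P)$.
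Then
\begin{equation}\label{eq:rank-one}
 N_{\le1}\le\left(\frac{14r}{t}\right)^{6t}.
\end{equation}
Moreover, there is an absolute constant $c_0$ such that
\begin{equation}\label{eq:rank-k}
 N_{\le k}\le2^{c_0k^3t\log^2r}\qquad(1\le k\le r).
\end{equation}
\end{theorem}

As in \eqref{eq:old}, the polytope and the factorization are arbitrary,
and the remaining factors may have any rank. Bound \eqref{eq:rank-one} is
exponentially smaller than \eqref{eq:old} when $t\le r/40$, and it is
polynomial in $r$ when $t$ is fixed. Bound \eqref{eq:rank-k} improves the
order of the exponent whenever $k^2t\log^2r=o(r)$. When $t$ is close to
$r$, as it is for polygons, \eqref{eq:old} remains the better estimate.
The linear dependence of the exponents on $t$ cannot be improved; see
Remark~\ref{rem:sharp}.

\subsection{Consequences}
Flag simplicial polytopes satisfy $\vc(P)=d$. For such a polytope with
$N$ vertices, Corollary~\ref{cor:flag} gives
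\[
 \xcPSD(P)\ge d+\Omega\!\left(\frac{(\log N)^{1/4}}{(\log 2d)^{1/2}}\right).
\]
By comparison, \eqref{eq:old} excludes the size $d+1$ only when $N$
exceeds $(3^{d+1}-1)/2$.

The polar of $\Pi_n$ is flag and simplicial, so the theorem also controls
the facet factors of $\Pi_n$. For example, a factorization whose facet
factors all have rank one must exceed the dimension by $\Omega(n)$
(Corollary~\ref{cor:distribution}). To treat unrestricted lifts, we find
a face on which exponentially many facet factors become rank one.

\begin{theorem}\label{thm:perm}
For every $n\ge2$,
\[
 \xcPSD(\Pi_n)\ge n-1+\frac{n^{2/3}}{102}.
\]
\end{theorem}

This replaces the logarithmic term of \cite[Theorem 4.2]{Bhardwaj2026} by
a power of $n$. The constant is not optimized, and the earlier bound is
stronger for small $n$. The best upper bound known to us is still
Goemans' linear lift of size $O(n\log n)$ \cite{Goemans2015}.

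\subsection{Proof method and relation to prior work}
Write $B_v=YY\tp$ with $Y\in\R^{r\times k}$. Linear relations among the
facet slacks become quadratic equations for $Y$. A shattered set supplies
a basis of $\R^r$ in which many of these equations have a special form.
Apart from $2t$ exceptional rows of $Y$, any $t+1$ rows satisfy an equation
that contains products of distinct rows but no squares. For $k=1$, every
monomial can therefore be reduced to monomials in $O(t)$ variables. For
larger $k$, we show that $O(k^2t\log r)$ rows determine all the others
through linear systems and a majority vote. In both cases, interpolation
converts the small number of parameters into a vertex count.

The use of optimality conditions to count vertices is due to
Fawzi--Safey El Din \cite{FawziSafey2018}, who obtained the bound
$2^{r^2}$. Its combination with low-rank Gram factors is due to Bhardwaj
\cite{Bhardwaj2026}. Both arguments apply B\'ezout's theorem in all the
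variables. We use a Hilbert function in its place. The fact that isolated
zeros can be interpolated in low degree is known
\cite{ChardinPhilippon1999}; we prove the variant we need by the classical
B\'ezoutian construction. The recovery of rows follows the pattern of
leave-one-out prediction \cite{HLW1994} and of the minimax construction of
sample compression schemes by Moran--Yehudayoff \cite{MY2016}.

\subsection{Chains of faces and organization}
Gouveia--Robinson--Thomas \cite{GRT2013} observed that restricting a
factorization to a facet saves at least one dimension. Our proof of
Theorem~\ref{thm:perm} forces additional savings. Suppose that $\Pi_m$ has
a factorization of size $m-1+t$, where $m$ is a large multiple of $t$.
If no chain of faces saves about $\sqrt m$ additional dimensions, then
exponentially many facet factors have rank at most one on a common face.
The rank-one argument excludes this. Thus removing $O(t)$ coordinates
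lowers $t$ by $\Omega(\sqrt t)$, and iteration gives $n=O(t^{3/2})$.

Section~\ref{sec:prelim} constructs the equations, and
Section~\ref{sec:count} proves Theorem~\ref{thm:count}.
Section~\ref{sec:applications} contains its direct applications.
Section~\ref{sec:perm} proves Theorem~\ref{thm:perm}, and
Section~\ref{sec:open} lists the questions left open.

\section{Factorizations and shattered sets}\label{sec:prelim}
Logarithms are to base two unless written $\ln$. Polytopes have dimension
$d\ge1$, and we place them in the hyperplane $x_0=1$ of $\R^{d+1}$. The
slacks $\ell_H$ are then linear forms that span the dual space. Those with
$v\in H$ span the forms vanishing at the vertex $v$.

We use the following standard facts; see \cite[Section 3]{GRT2013} and
\cite[Section 2]{Bhardwaj2026}. In a factorization of size $r$,
\begin{equation}\label{eq:basic}
 r\ge d+1,\qquad \rank A_H\le r-d,\qquad \rank B_v\le r-d,
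\end{equation}
and $v\in H$ if and only if $A_HB_v=0$. Interchanging the two families of
factors, with positive rescalings, gives a factorization of the polar
$P^\circ$. A factorization may always be enlarged by adding zero rows
and columns.

A shattered set is linearly independent, since each of its members is
missed by a facet containing the others. It also lies in a facet. Hence
$\vc(P)\le d$, and the excess satisfies $t\ge r-d\ge1$.

A simplicial polytope is \emph{flag} if a set of vertices lies in a facet
whenever each pair of its members does.

\begin{lemma}\label{lem:flag}
A flag simplicial $d$-polytope has $\vc(P)=d$.
\end{lemma}
\begin{proof}
Identify facets with their vertex sets, and fix a facet $\Sigma$. Let $H$
be a facet and $p\in\Sigma\cap H$. The other facet through
$H\setminus\{p\}$ has the form $H'=(H\setminus\{p\})\cup\{u\}$. If
$u\in\Sigma$, then every pair from the $d+1$ vertices of $H\cup\{u\}$ lies
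in a facet, contrary to flagness. So
$\Sigma\cap H'=(\Sigma\cap H)\setminus\{p\}$. Starting from $H=\Sigma$, we
reach every subset of $\Sigma$.
\end{proof}

\subsection{Equations without squares}
Fix a factorization of size $r$ and excess $t$. Define
\begin{equation}\label{eq:variety}
 X_k=\bigl\{(Y,x)\in\CC^{r\times k}\times\CC^{d+1}:
 \tr(Y\tp A_HY)=\ell_H(x)\text{ for every facet }H\bigr\}.
\end{equation}
Since the slacks span the linear forms, $x$ is a fixed quadratic function
of $Y$ on $X_k$. For each vertex with $\rank B_v\le k$, choose
$Y_v\in\R^{r\times k}$ with $B_v=Y_vY_v\tp$. We call $(Y_v,v)\in X_k$ a
\emph{lifted vertex}. We write $\langle g,h\rangle=g\tp h$.

\begin{proposition}\label{prop:equations}
There are an index set $U$ with $|U|\le r$, $k$-tuples $g_p$ $(p\in U)$ of
real linear forms in $(Y,x)$, and a list $f$ of at most $(2k+1)t$ further
such forms, with the following properties. The matrix $Y$ is a linear
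function of $(f,g)$. For every $J\subseteq U$, some real polynomial
$Q_J$ of degree at most two in $f$ and $g_J=(g_p)_{p\in J}$ vanishes on
$X_k$ and has the form
\begin{equation}\label{eq:QJ}
 Q_J=\sum_{\substack{p,q\in J\\p\ne q}}\Gamma^J_{pq}\langle g_p,g_q\rangle
 +(\text{terms of degree at most one in }g_J),
\end{equation}
where $\Gamma^J$ is a symmetric matrix of rank at most $t$ with positive
diagonal.
\end{proposition}
\begin{proof}
\emph{Choosing a basis.}
Let $\Sigma$ be a shattered set of size $s=r-t$. For $J\subseteq\Sigma$,
choose a facet $H_J$ with $\Sigma\setminus H_J=J$, and denote its slack and
factor by $\ell_J$ and $A_J$. We abbreviate $\{p\}$ to $p$ in subscripts.
For $I\subseteq\Sigma$, put $E_I=\sum_{p\in I}\im B_p$. The matrix $A_p$
annihilates $E_{\Sigma\setminus\{p\}}$ but not $\im B_p$. Adding a vertex
to $I$ therefore always increases $\dim E_I$.

Start with $T=\varnothing$, and keep adding vertices of $\Sigma$ that
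increase $\dim E_T$ by at least two. When no such vertex remains,
\[
 r\ge\dim E_\Sigma\ge2|T|+(s-|T|),
\]
so $|T|\le t$. Put $U=\Sigma\setminus T$, and let $\pi$ be the orthogonal
projection onto $E_T^\perp$. For $p\in U$, the matrix $\pi B_p\pi$ has
rank one; write it as $b_pb_p\tp$. If $J\subseteq U$, then $H_J$ contains
$T$, so $A_J=\pi A_J\pi$. Consequently
\begin{equation}\label{eq:bp}
 b_p\tp A_Jb_p=\ell_J(p)\quad(p\in U),\qquad
 A_Jb_p=0\quad(p\in U\setminus J).
\end{equation}
Taking $J$ to be a singleton shows that the $b_p$ are independent. Extend
them to a basis by $r-|U|\le2t$ vectors $b'_j$, and write
\[
 Y=\sum_{p\in U}b_pg_p\tp+\sum_jb'_jf_j\tp.
\]
Let $f$ consist of the entries of the $f_j$, together with a basis of the
linear forms in $x$ that vanish on $\Sigma$. That basis has
$d+1-s\le t$ members.

\emph{Cancelling the squares.}
For $J\subseteq U$ and $p\in J$, put $\mu_p=\ell_J(p)/\ell_p(p)$. The form
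$\ell'=\ell_J-\sum_{p\in J}\mu_p\ell_p$ vanishes on $\Sigma$, so it is
linear in $f$. The polynomial
\[
 Q_J=\tr(Y\tp A_JY)-\sum_{p\in J}\mu_p\tr(Y\tp A_pY)-\ell'(x)
\]
vanishes on $X_k$. By \eqref{eq:bp}, it involves only $f$ and $g_J$, and
the terms $\langle g_p,g_p\rangle$ cancel. Thus \eqref{eq:QJ} holds with
$\Gamma^J_{pq}=b_p\tp A_Jb_q$. The diagonal entries are $\ell_J(p)>0$, and
$\rank\Gamma^J\le\rank A_J\le t$ by \eqref{eq:basic}.
\end{proof}

\section{Proof of the vertex count}\label{sec:count}
For a subset $X$ of a complex affine space, let $h_X(D)$ be the dimension
of the space of functions on $X$ given by polynomials of degree at most
$D$. We first bound the number of lifted vertices in terms of this
function. Proposition~\ref{prop:equations} then shows that the bound is
small.

\subsection{Vertex counts by interpolation}
The variables $\lambda$ in the next lemma will be Lagrange multipliers.
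They affect the degree of interpolation, but the interpolating
polynomials do not involve them.

\begin{lemma}\label{lem:components}
Let $W\subseteq\CC^a\times\CC^b$ be the common zero set of polynomials in
$(\theta,\lambda)$ of degree at most $\delta\ge1$ in $\theta$ and degree at
most one in $\lambda$. Put $n=a+b$. If $W\subseteq X\times\CC^b$, then $W$
has at most $(n+1)h_X(n\delta)$ irreducible components.
\end{lemma}
\begin{proof}
Fix $0\le j\le n$, and add $j$ generic affine equations. Each
$j$-dimensional component of $W$ contains an isolated zero of the
enlarged system that lies on no other component. It suffices to show that
there are at most $h_X(n\delta)$ isolated zeros.

Let $F=(F_1,\ldots,F_n)\tp$ consist of generic linear combinations of the
equations. The system $F=0$ has only finitely many additional zeros, so
the isolated zeros remain isolated. For $w=(\theta',\lambda')$ and
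$z=(\theta,\lambda)$, expand
$F(\theta',\lambda')-F(\theta,\lambda')$ and
$F(\theta,\lambda')-F(\theta,\lambda)$ separately. This gives
\[
 F(w)-F(z)=\Theta(w,\theta)(w-z),
\]
where the $n\times n$ polynomial matrix $\Theta$ does not involve
$\lambda$ and has degree at most $\delta$ in $\theta$. For an isolated zero
$\zeta$, define
\[
 e_\zeta(\theta)=\Res_{w=\zeta}
 \frac{\det\Theta(w,\theta)\,dw_1\wedge\cdots\wedge dw_n}
 {F_1(w)\cdots F_n(w)}.
\]
We use three properties of this local residue
\cite[Chapter 5, Section 1]{GH1978}. It is linear in the numerator. It
vanishes when the numerator lies in the local ideal $(F_1,\ldots,F_n)$.
By the transformation law, it equals one when the numerator is
$\det\Psi$ for a holomorphic matrix $\Psi$ with $F(w)=\Psi(w)(w-\zeta)$.

The first property makes $e_\zeta$ a polynomial of degree at most
$n\delta$, and the third gives it the value one at $\zeta$. If
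$z\ne\zeta$ is another zero, Cramer's rule puts
$(w_i-z_i)\det\Theta(w,\theta)$ in the ideal for every $i$. Some $w_i-z_i$
is a unit at $\zeta$, so $e_\zeta$ vanishes at $z$. Hence the $e_\zeta$ are
linearly independent on $X$.
\end{proof}

\begin{lemma}\label{lem:vertices}
Let $Z\subseteq X_k$ be a set of lifted vertices, and put $M=rk+d+1$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em]
\item We have $|Z|\le(2M+1)h_{X_k}(4M)$.
\item Let $\psi:\CC^a\to\CC^M$ and $\chi:\CC^a\to\CC$ be polynomial maps of
degree at most $\delta\ge1$. If every point of $Z$ has the form
$\psi(\theta)/\chi(\theta)$ with $\chi(\theta)\ne0$, then
\[
 |Z|\le(a+M+1)\bigl(2\delta(a+M)+1\bigr)^a.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal E$ be the linear span of $x_0-1$ and the polynomials
$\tr(Y\tp A_HY)-\ell_H(x)$. Choose a linear form $c(x)$ with distinct values
at the vertices. If $v\in H$, then $A_HY_v=0$, so the polynomial for $H$
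has differential $-\ell_H$ at $(Y_v,v)$. These slacks span a space
containing $c-c(v)x_0$. Thus, at every lifted vertex, $dc$ is the
differential of some member of $\mathcal E$.

Choose generic $D_1,\ldots,D_M\in\mathcal E$. At each of the finitely many
points of $Z$, their differentials span those of $\mathcal E$. Every
$z\in Z$ therefore extends to a solution $(z,\lambda)$ of
\begin{equation}\label{eq:kkt}
 D(z)=0\quad(D\in\mathcal E),\qquad
 dc=\sum_{j=1}^M\lambda_j\,dD_j(z).
\end{equation}
On the smooth locus of an irreducible component of the solution set, each
$dD_j$ restricts to zero, and hence so does $dc$. It follows that $c$ is
constant on each component. Distinct points of $Z$ thus give distinct
components, and Lemma~\ref{lem:components} proves (i).

For (ii), substitute $z=\psi(\theta)/\chi(\theta)$ into \eqref{eq:kkt} and
clear denominators. The resulting equations have degree at most $2\delta$
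in $\theta$. By the same argument, $c(\psi/\chi)$ is constant on every
component not contained in $\{\chi=0\}$. Apply
Lemma~\ref{lem:components} with $X=\CC^a$.
\end{proof}

\subsection{Rank-one factors}
\begin{lemma}\label{lem:hilbert}
For every integer $D\ge0$,
\[
 h_{X_1}(D)\le\binom rt\binom{2D+4t}{4t}.
\]
\end{lemma}
\begin{proof}
For $k=1$, the $g_p$ are scalars and $f$ has at most $3t$ entries. On
$X_1$, a polynomial of degree at most $D$ in $(Y,x)$ agrees with one of
degree at most $2D$ in $(f,g)$. Order the monomials by total degree, then
by degree in $g$, and then lexicographically.

If $|J|=t+1$, then $\Gamma^J$ cannot be diagonal, because its diagonal is
positive and its rank is at most $t$. The leading monomial of $Q_J$ is
therefore $g_pg_q$ for some distinct $p,q\in J$. Any monomial involving
more than $t$ of the $g_p$ is divisible by such a leading monomial, and can
be replaced on $X_1$ by smaller monomials. This process terminates. Each
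remaining monomial uses only $f$ and at most $t$ of the $g_p$. It thus
belongs to one of at most $\binom rt$ polynomial rings in at most $4t$
variables.
\end{proof}

\begin{proof}[Proof of \eqref{eq:rank-one}]
Here $M=r+d+1\le2r$. Since $1\le t\le r$, we have
$4r+1\le5r\le(5r/t)^t$. Lemmas~\ref{lem:vertices}(i) and~\ref{lem:hilbert}
give
\[
 N_{\le1}\le(4r+1)\binom rt\binom{20r}{4t}
 \le\Bigl(\frac{5r}t\Bigr)^t\Bigl(\frac{er}t\Bigr)^t
 \Bigl(\frac{5er}t\Bigr)^{4t}
 \le\Bigl(\frac{14r}t\Bigr)^{6t}.\qedhere
\]
\end{proof}

\subsection{Recovering a Gram factor from few rows}
For $k\ge2$, the products $\langle g_p,g_q\rangle$ all vanish when the
$g_p$ lie on one isotropic line, so the leading terms in \eqref{eq:QJ} no
longer control the complex variety. We work with real points instead.

Fix a real point $z\in X_k$, with coordinates $(f,g)$. Let $\nabla_q$ denote
the gradient with respect to $g_q$. For $q\in I\subseteq U$, put
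\[
 V_q(I)=\spn\{\nabla_qQ_J(z):q\in J\subseteq I\}\subseteq\R^k.
\]
This space depends only on $(f,g_I)$, and it increases with $I$.

A \emph{sample} is a pair $(I_0,I)$ with $I_0\subseteq I\subseteq U$ and
$|I|\le72k^2t$. For $p\in U\setminus I$, keep $(f,g_I)$ fixed and regard
$g_p$ as an unknown in the system
\begin{equation}\label{eq:system}
\begin{aligned}
 Q_J&=0&&\bigl(p\in J\subseteq I\cup\{p\}\bigr),\\
 \nabla_qQ_J&\in V_q(I)&&
 \bigl(q\in I_0,\ \{p,q\}\subseteq J\subseteq I\cup\{p\}\bigr).
\end{aligned}
\end{equation}
By \eqref{eq:QJ}, this is a system of affine equations. The sample
\emph{recovers} $p\in U$ if either $p\in I$, or the true value of $g_p$ is
the unique real solution of \eqref{eq:system}.

\begin{lemma}\label{lem:recover}
For every real $z\in X_k$, there are $L=\lceil8\ln(2r)\rceil$ samples such
that each $p\in U$ is recovered by more than half of them.
\end{lemma}
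\begin{proof}
We may assume $U\ne\varnothing$. Fix any probability distribution on $U$,
and draw $p_1,p_2,\ldots$ from it independently. Put $n=8kt$, and choose $m$
independently and uniformly from $\{n,\ldots,n+8kn-1\}$. Set
\[
 I_0=\{p_1,\ldots,p_n\},\qquad I=\{p_1,\ldots,p_m\},\qquad p=p_{m+1},
\]
and write $I_0'=I_0\cup\{p\}$ and $I'=I\cup\{p\}$. We show that $(I_0,I)$
recovers $p$ with probability at least $3/4$.

\emph{The true value is usually a solution.}
For a fixed sequence, each space $V_q(I)$ with $q\in I_0$ grows at most $k$
times as $m$ increases. So, with probability at least
$1-kn/(8kn)=7/8$, we have $V_q(I')=V_q(I)$ for all $q\in I_0$. In that
event, either $p\in I$ or the true value solves \eqref{eq:system}.

\emph{There is usually at most one solution.}
Call $u\in I_0'$ \emph{loose} if there is a nonzero $h_u\in\R^k$ such that
$h_u\perp V_u(I')$ and
\[
 \Gamma^J_{uq}h_u\in V_q(I')
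 \qquad\bigl(q\in I_0'\setminus\{u\},\ \{u,q\}\subseteq J\subseteq I'\bigr).
\]
Take $J$ to be the set of all loose elements. The matrix
$\bigl(\Gamma^J_{uq}\langle h_u,h_q\rangle\bigr)_{u,q\in J}$ is diagonal,
because $h_q\perp V_q(I')$. Its diagonal is positive, because the $h_u$
are real. As an entrywise product of matrices of ranks at most $t$ and $k$,
it has rank at most $kt$. Hence there are at most $kt$ loose elements.

Suppose that $p\notin I$ and that \eqref{eq:system} has two distinct real
solutions, with difference $h$. Each $Q_J$ is affine in $g_p$, so the first
line gives $h\perp V_p(I')$. The second gives
$2\Gamma^J_{pq}h\in V_q(I)\subseteq V_q(I')$. Thus $p$ is loose.

Now condition on $m$. Permuting the positions $1,\ldots,n,m+1$ preserves
the law of the sequence and leaves $I_0'$ and $I'$ unchanged. At most $kt$
of these positions hold a loose element that appears in none of the other
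$n$ positions. The probability that $p\notin I$ and $p$ is loose is
therefore at most $kt/(n+1)<1/8$. This proves the bound $3/4$.

\emph{Recovering all rows at once.}
For every distribution on $U$, some fixed sample thus recovers a set of
measure at least $3/4$. By the minimax theorem, there is a distribution on
samples under which every $p\in U$ is recovered with probability at least
$3/4$. Draw $L$ samples from it independently. By Hoeffding's inequality, a
given $p$ is recovered by at most half of them with probability at most
$e^{-L/8}\le1/(2r)$. Since $|U|\le r$, a union bound finishes the proof.
\end{proof}

\subsection{Applying the count to higher ranks}
The majority vote is a piecewise rational function of the sampled rows.
To count its pieces, we use the following bound of Heintz
\cite{Heintz1983}; see also \cite{RBG2001}. Given $m$ polynomials of degree
at most $\delta$ in $a$ variables, the set of those that vanish at a point
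takes at most $(m\delta+1)^a$ values as the point varies. These sets are
called \emph{zero patterns}.

\begin{proof}[Proof of \eqref{eq:rank-k}]
All implicit constants below are absolute. Recall that $r\ge2$ and
$k,t\le r$.

\emph{Fixing the samples.}
Apply Lemma~\ref{lem:recover} to each lifted vertex. Group the lifted
vertices by their list of samples and by the dimensions of the spaces
$V_q(I)$, $q\in I_0$, in those samples. There are $r^{O(k^2t\log r)}$
groups. Fix one, and let $\theta$ consist of $f$ and all $g_q$ with $q$ in
one of the samples. It has
\[
 a\le(2k+1)t+72k^3tL=O(k^3t\log r)
\]
entries.

\emph{Writing the systems with polynomial coefficients.}
For a sample $(I_0,I)$ and $q\in I_0$, the space $V_q(I)$ is the image of the
real symmetric matrix
\[
 \Omega(\theta)=\sum_{q\in J\subseteq I}(\nabla_qQ_J)(\nabla_qQ_J)\tp.
\]
Its rank $\rho$ is constant on the group. There its characteristic
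polynomial is $\tau^{k-\rho}\varphi(\tau)$, where $\varphi(0)\ne0$ and the
coefficients of $\varphi$ are fixed polynomials in $\theta$. The matrix
$\varphi(\Omega)$ has kernel exactly $V_q(I)$, and its entries have degree
at most $2k$ in $\theta$.

On the group, each system \eqref{eq:system} can therefore be written as
$\Phi(\theta)g_p=w(\theta)$, with polynomial entries of degree at most
$2k+1$. Put
\[
 \Delta=\det(\Phi\tp\Phi),\qquad
 \nu=\operatorname{adj}(\Phi\tp\Phi)\Phi\tp w.
\]
The system has a unique real solution exactly when $\Delta\ne0$ and
$\|\Phi\nu-\Delta w\|^2=0$, and this solution is $\nu/\Delta$. Two such
solutions $\nu/\Delta$ and $\nu'/\Delta'$ agree exactly when
$\|\Delta'\nu-\Delta\nu'\|^2=0$. There are at most $Lr$ systems, so these
tests involve $r^{O(1)}$ polynomials of degree $O(k^2)$. Their zero
patterns divide the group into $r^{O(a)}$ classes.

\emph{Counting one class.}
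Let $p$ lie in none of the samples. The zero pattern determines which of
the $L$ systems for $p$ have unique solutions and which of those solutions
agree. It therefore identifies the majority, whose common solution is
$g_p$. So $g_p$ is given by a single formula $\nu/\Delta$ throughout the
class. The matrix $Y$ is linear in $(f,g)$, and $x$ is quadratic in $Y$.
After taking a common denominator, Lemma~\ref{lem:vertices}(ii) applies
with $\delta=r^{O(1)}$. The class has at most $r^{O(a)}$ members.

Multiplying the three estimates gives $N_{\le k}\le r^{O(k^3t\log r)}$.
This completes the proof of Theorem~\ref{thm:count}.
\end{proof}

\section{Applications}\label{sec:applications}
\subsection{Lower bounds above the dimension}
\begin{corollary}\label{cor:flag}
If a polytope with $N$ vertices has a factorization of size $r$ and excess
$t$, then
\[
 \log N\le c_0t^4\log^2r.
\]
There is an absolute constant $c>0$ such that every flag simplicial
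$d$-polytope $P$ with $N$ vertices satisfies
\[
 \xcPSD(P)=\xcPSD(P^\circ)\ge d+c\,\frac{(\log N)^{1/4}}{(\log2d)^{1/2}}.
\]
\end{corollary}
\begin{proof}
By \eqref{eq:basic}, every vertex factor has rank at most $t$, so the first
claim is \eqref{eq:rank-k} with $k=t$. For a flag simplicial polytope,
$t=r-d$ by Lemma~\ref{lem:flag}. If $t\le d$, use $\log r\le\log2d$ in the
first claim. If $t>d$, then \eqref{eq:old} gives
$\log N=O(r^2)=O(t^2)$, which is stronger than required.
\end{proof}

These bounds depend only on the face lattice. This is consistent with the
result of Lee--Theis \cite{LeeTheis2012} that a lower bound valid for all
nonnegative matrices with the support of a slack matrix cannot exceed
$d+1$. The equations $Q_J$ also use the linear relations among the slacks.

\begin{remark}\label{rem:sharp}
The exponents in Theorem~\ref{thm:count} must grow at least linearly in
$t$, even when $t/r$ is arbitrarily small. For $a,s\ge1$, let $P$ be the
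convex hull of $[-1,1]^a\times\{0\}$ and the points $(0,\pm e_p)$ in
$\R^a\times\R^s$. Its facet inequalities are
$\pm y_i+\sum_p\varepsilon_pz_p\le1$, with $\varepsilon\in\{\pm1\}^s$. Every
slack is $0$ or $2$ at the vertices. The identity $\ell=\ell^2/2$ there
gives a factorization of size $a+s+1$ with rank-one factors. The points
$(0,e_p)$ are shattered and there are $2a\cdot2^s$ facets, so
$s\le\vc(P)\le s+\log2a$. Hence $t\to\infty$ with $a$, and
$N_{\le1}\ge2^a\ge2^{t-1}$.
\end{remark}

\subsection{Facet ranks of permutahedra}
The permutahedron $\Pi_n$ is the convex hull of the permutations of
$(1,\ldots,n)$. It is simple, has dimension $n-1$, and has $2^n-2$ facets,
with slacks
\[
 \ell_S(x)=\sum_{i\in S}x_i-\binom{|S|+1}{2}
 \qquad(\varnothing\ne S\subsetneq[n]).
\]
A family of facets has a common vertex exactly when the corresponding sets
form a chain under inclusion. This is a condition on pairs. The polars of
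$\Pi_n$ and of its positive-dimensional faces are therefore flag and
simplicial.

\begin{corollary}\label{cor:distribution}
Fix a factorization of $\Pi_n$ of size $n-1+t$, where $n\ge3$ and $t\le n$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em]
\item If $t\le n/200$, then at most $2^{n/2}$ facet factors have rank one.
\item All but at most $2^{n/2}$ facet factors have rank at least
$c\bigl(n/(t\log^2n)\bigr)^{1/3}$, where $c>0$ is absolute.
\end{enumerate}
\end{corollary}
\begin{proof}
The corresponding factorization of $\Pi_n^\circ$ has excess $t$. In (i), the
logarithm of the right side of \eqref{eq:rank-one} is at most
$6t\log(15n/t)$. This increases with $t$, and at $t=n/200$ it equals
$0.03\,n\log3000<n/2$. For (ii), let $k$ be the integer part of the stated
bound. If $k=0$, the claim holds because all factors are nonzero.
Otherwise, \eqref{eq:rank-k} gives $N_{\le k}\le2^{n/2}$ when $c$ is small
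enough.
\end{proof}

\section{The permutahedron bound}\label{sec:perm}
Corollary~\ref{cor:distribution} forces most facet factors in a small lift
to have rank greater than one. Restricting to such a facet saves more
than one dimension. To prove Theorem~\ref{thm:perm}, we show that many of
these savings occur along a single chain.

\subsection{The excess of a chain}
Fix a factorization of $\Pi_m$ of size $m-1+t$. A \emph{chain} is a possibly
empty nested family $C$ of nonempty proper subsets of $[m]$. Its facets
meet in a face $G_C$ of dimension $m-1-|C|$. The chain divides $[m]$ into
$|C|+1$ blocks, and $G_C$ is a product of translated permutahedra on these
blocks. Put
\[
 R_S=\im A_S,\qquad R_C=\sum_{S\in C}R_S,\qquad \ex(C)=\dim R_C-|C|.
\]

\begin{lemma}\label{lem:chain}
Let $C$ be a chain.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em]
\item If $S\notin C$ and $C\cup\{S\}$ is a chain, then
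$R_S\not\subseteq R_C$. Hence $\ex$ is nonnegative and nondecreasing under
inclusion of chains.
\item Compressing all factors to $R_C^\perp$ preserves $\tr(A_SB_w)$ for
every $S$ and every vertex $w$ of $G_C$. If $\dim G_C\ge1$, this gives a
factorization of $G_C$ of size $\dim G_C+t-\ex(C)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every vertex $w$ of $G_C$ satisfies $\im B_w\subseteq R_C^\perp$, which
proves (ii). In (i), some vertex $w$ of $G_C$ has $\ell_S(w)>0$. Then $B_w$
annihilates $R_C$ but not $R_S$.
\end{proof}

The image of the compressed factor $A_S$ is the orthogonal projection of
$R_S$ onto $R_C^\perp$. In particular, its rank is
$\dim(R_S+R_C)-\dim R_C$.

\subsection{A face with many rank-one factors}
The sets $S$ produced by the next lemma need not be comparable with the
members of $C$.

\begin{lemma}\label{lem:many}
Let $\kappa=\max_C\ex(C)$, and suppose that $16(\kappa+1)^2\le m$. Then there
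is a chain $C$ with $|C|\le\kappa$ such that
\[
 \dim(R_S+R_C)\le\dim R_C+1
\]
for at least $2^{m/8}/(m+1)$ nonempty proper subsets $S$ of $[m]$.
\end{lemma}
\begin{proof}
\emph{A subspace attached to each set.}
For $S\subseteq[m]$, let $\alpha(S)$ be the maximum of $\ex(C)$ over chains of
subsets of $S$. Call the maximizing chains \emph{optimal for $S$}, and put
\[
 K(S)=\bigcap_{C\text{ optimal for }S}R_C.
\]
Let $\beta(S)$ be the maximum of $\ex(C)$ over chains of supersets of $S$. In
both definitions the chain may contain $S$ itself.

Suppose that $C$ is inclusion-minimal among the optimal chains for $S$. Each
member of $C$ adds at least two dimensions to the span of all the others,
and hence to the span of any subfamily of the others. Thus
$\dim R_C\ge2|C|$, which gives
\begin{equation}\label{eq:small-chain}
 |C|\le\alpha(S)\le\kappa,\qquad \dim K(S)\le\dim R_C\le2\alpha(S).
\end{equation}
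If $S^-\subseteq S$, then $\alpha(S^-)\le\alpha(S)$. When equality holds,
every optimal chain for $S^-$ is optimal for $S$, so
$K(S)\subseteq K(S^-)$. Along an increasing sequence of sets, the pair
$(\alpha,-\dim K)$ therefore increases lexicographically whenever $\alpha$
or $K$ changes. By \eqref{eq:small-chain}, this pair takes at most
$\sum_{j=0}^\kappa(2j+1)=(\kappa+1)^2$ values. The function $\beta$ is
nonincreasing along the sequence and changes at most $\kappa$ times.

\emph{Many sets with the same subspace.}
Choose $\varnothing=S_0\subset S_1\subset\cdots\subset S_m=[m]$ uniformly at
random, with $|S_i|=i$. Call an index $1\le i\le m-1$ \emph{good} if
\begin{equation}\label{eq:good}
 \alpha(S_{i-1})=\alpha(S_i),\qquad K(S_{i-1})=K(S_i),\qquad
 \beta(S_i)=\beta(S_{i+1}).
\end{equation}
At most $2(\kappa+1)^2\le m/8$ indices fail to be good. There are at least
$m/4$ integers in $[m/4,3m/4]$, so one of them, say $i$, is good with
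probability at least $1/2$.

Consider the inclusion graph between the $(i-1)$-subsets and the
$i$-subsets of $[m]$. All its degrees are at least $m/4$. Keep the edges
$(S_{i-1},S_i)$ that arise from some sequence in which $i$ is good. At least
half of the edges are kept, so some connected component has average degree
at least $m/8$. A subgraph of the hypercube on $\nu$ vertices has at most
$\frac12\nu\log\nu$ edges \cite{Hart1976}. The component thus has at least
$2^{m/8}$ vertices. Each $i$-set has at most $m$ neighbors, so at least
$2^{m/8}/(m+1)$ of these vertices are $i$-sets. By \eqref{eq:good}, the
subspace $K(S)$ has a constant value $K$ on the component.

\emph{Rank one modulo this subspace.}
Let $S$ be an $i$-set in the component. There are sets
$S^-\subsetneq S\subsetneq S^+$ with $\alpha(S^-)=\alpha(S)$, $K(S^-)=K$, and
$\beta(S^+)=\beta(S)$. Fix a chain $C^+$ of supersets of $S^+$ with
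$\ex(C^+)=\beta(S^+)$. Let $C^-$ be any optimal chain for $S^-$.

Adding $S$ to either chain cannot increase its excess. By
Lemma~\ref{lem:chain}(i), both $R_S\cap R_{C^-}$ and $R_S\cap R_{C^+}$ are
hyperplanes in $R_S$. Both lie in $R_S\cap R_{C^-\cup C^+}$, which is a
proper subspace of $R_S$ by the same lemma. Hence
\[
 R_S\cap R_{C^-}=R_S\cap R_{C^+}.
\]
The right side does not depend on $C^-$, so it lies in $K(S^-)=K$. Thus $K$
contains a hyperplane of $R_S$. Finally, \eqref{eq:small-chain} gives a
single chain $C$ with $|C|\le\kappa$ and $K\subseteq R_C$. It has the required
property for every $i$-set in the component.
\end{proof}

\subsection{Accumulating the excess}
\begin{proposition}\label{prop:large-chain}
Let $t\ge1$ be an integer and $m=1024t$. In every factorization of $\Pi_m$
of size $m-1+t$, some chain satisfies $\ex(C)\ge7\sqrt t$.
\end{proposition}
\begin{proof}
Suppose not. Then $\kappa+1\le8\sqrt t$, so Lemma~\ref{lem:many} applies. Let
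$C$ be the resulting chain, $\mathcal S$ the resulting family of sets, and
$G=G_C$. Compress to $R_C^\perp$ and add zero rows and columns to obtain a
factorization of $G$ of size $\dim G+t$. By Lemma~\ref{lem:flag}, the
corresponding factorization of $G^\circ$ has excess $t$.

The homogeneous coordinate space of $G^\circ$ is the space of affine
functions on $G$. Its facet slacks are the evaluations at the vertices of
$G$. So, for $G^\circ$, the variety \eqref{eq:variety} with $k=1$ is
\[
 X_1=\{(y,\ell):y\tp B_wy=\ell(w)\text{ for every vertex }w\text{ of }G\}.
\]
For $S\in\mathcal S$, the compressed factor $A_S$ has the form $y_Sy_S\tp$.
Lemma~\ref{lem:chain}(ii) gives $(y_S,\ell_S|_G)\in X_1$.

Choose one element from each of the at most $\kappa+1$ blocks of $C$. Some
subfamily $\mathcal S'\subseteq\mathcal S$ of size at least
$2^{-\kappa-1}|\mathcal S|$ has constant intersection with the set of chosen
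elements. If $i$ and $j$ lie in the same block, then $e_i-e_j$ is parallel
to $G$, and the derivative of $\ell_S|_G$ in this direction is
$\mathbf1_S(i)-\mathbf1_S(j)$. On $\mathcal S'$, each $\mathbf1_S(i)$ is
therefore an affine function of $\ell_S|_G$. The indicator of any one member
of $\mathcal S'$ is a product of $m$ factors $\mathbf1_S(i)$ or
$1-\mathbf1_S(i)$. Lemma~\ref{lem:hilbert} now yields
\[
 |\mathcal S'|\le h_{X_1}(m)\le\binom{m+t}{t}\binom{2m+4t}{4t}
 \le(1025e)^t(513e)^{4t}\le2^{54t}.
\]
On the other hand,
\[
 \log|\mathcal S'|\ge128t-\log(1024t+1)-8\sqrt t\ge109t.
\]
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perm}]
For $n\ge2$, put $t_n=\xcPSD(\Pi_n)-(n-1)\ge1$. We prove by induction that
$n\le1025\,t_n^{3/2}$. This suffices, since $1025^{2/3}<102$.

Write $t=t_n$ and $m=1024t$. If $n\le m+1$, the claim is immediate. Otherwise
fix a factorization of $\Pi_n$ of size $n-1+t$. The chain
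$\{[m],[m+1],\ldots,[n-1]\}$ defines a copy of $\Pi_m$. By
Lemma~\ref{lem:chain}(ii), compression and padding give it a factorization
of size $m-1+t$. Proposition~\ref{prop:large-chain} supplies a chain $C$ of
proper subsets of $[m]$ with excess at least $7\sqrt t$ in this
factorization. Compression cannot increase $\dim R_C$, so
$\ex(C)\ge7\sqrt t$ in the original factorization as well.

Extend $C$ to a chain with one set of each size $1,\ldots,m$, ending in
$[m]$. Its excess is at least $7\sqrt t$, and its face is a translate of
$\Pi_{n-m}$, where $n-m\ge2$. Lemma~\ref{lem:chain}(ii) gives
\[
 t_{n-m}\le t-7\sqrt t.
\]
By the induction hypothesis,
\[
 n\le1024t+1025\,t_{n-m}^{3/2}
 \le1024t+1025(t-7\sqrt t)\sqrt t
 \le1025\,t^{3/2}.\qedhere
\]
\end{proof}

\section{Open problems}\label{sec:open}
The arguments above are effective when the size of a lift is close to the
dimension. They do not decide whether $\xcPSD(\Pi_n)$ is superlinear, and
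so they leave Problem P1 of \cite{Bhardwaj2026} open. The following
questions concern the range they do reach.
\begin{enumerate}[label=\textbf{Q\arabic*.},leftmargin=2.7em,itemsep=5pt]
\item \emph{Linear excess.} Is $\xcPSD(\Pi_n)\ge(1+c)n$ for some $c>0$ and all
large $n$? Corollary~\ref{cor:distribution} gives such a bound when the
facet factors have rank one. The unrestricted statement would follow from
a version of Lemma~\ref{lem:many} valid for $\kappa$ up to a constant
multiple of $m$.
\item \emph{Dependence on the rank.} Does $N_{\le k}\le r^{O(kt)}$ always
hold? Bound \eqref{eq:rank-one} proves this for $k=1$. The exponent in
\eqref{eq:rank-k} is larger by a factor of order $k^2\log r$.
\item \emph{Simplicial polytopes.} Does Theorem~\ref{thm:count} hold with
$t=r-d$, up to the values of the constants, for every simplicial polytope?
Lemma~\ref{lem:flag} gives this in the flag case, and the cube shows that
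some hypothesis is necessary.
\end{enumerate}

\end{document}
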